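# Multiple affine shrinkage one direction at a time: a short proof of Beran's adaptation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Beran (2008a) constructed two adaptive estimators of the mean matrix in a Gaussian multivariate linear model. He proved that their losses, risks and estimated risks approach the corresponding oracle risks as the rank $p$ of the design grows. His theorem assumes a fixed response dimension, a fixed number of submodels, a bounded signal-to-noise ratio and an $L_1$-consistent variance estimator. This paper proves the theorem by one chain of four scalar comparisons, with no uniform convergence argument over candidate estimators. The proof gives an explicit error bound and covers independent, identically distributed, centered errors with finite fourth moment. It allows $o(p)$ submodels. Reading the same chain in another metric removes the bound on the signal, provided that the variance estimator is consistent uniformly over the means considered.

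**Keywords** Efron–Morris estimator · Rank reduction · Oracle risk · Estimated risk · Max–min formula

## 1 Introduction

Let the $n\times q$ data matrix $Y$ follow the linear model

$$Y=M+E,\qquad M=XB, \tag{1}$$

where $X$ is a known matrix of rank $p$ and $B$ is unknown. The entries of $E$ are independent copies of a random variable $e$ with mean zero, variance $\sigma^2>0$ and finite fourth moment. The law of $e$ does not change with $p$. Put $\kappa=\max\{2,\operatorname{Var}(e^2)/\sigma^4\}$, so that $\kappa=2$ for normal errors. With $|\cdot|$ denoting the Frobenius norm, an estimator $\hat M$ has loss and risk

$$L(\hat M)=p^{-1}|\hat M-M|^2,\qquad R(\hat M)=\mathbb E L(\hat M).$$

Let $P_1,\dots,P_s$ be nonzero, mutually orthogonal, orthogonal projections whose sum projects onto the range of $X$. A nested sequence of submodels generates such a family. Given a variance estimator $\hat\sigma^2\ge0$, set

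$$Y_k=p^{-1/2}P_kY,\qquad M_k=p^{-1/2}P_kM,\qquad E_k=p^{-1/2}P_kE,$$

$$\tau_k=p^{-1}\sigma^2\operatorname{tr}P_k,\qquad \hat\tau_k=p^{-1}\hat\sigma^2\operatorname{tr}P_k,\qquad W_k=M_k'M_k,\qquad \hat W_k=(Y_k'Y_k-\hat\tau_kI)_+ .$$

The subscript $+$ replaces negative eigenvalues by zero. Observe that $\sum_k\tau_k=\sigma^2$ and $\sum_k|\hat\tau_k-\tau_k|=|\hat\sigma^2-\sigma^2|$.

*The estimators.* Let $S$ be either $[0,1]$ or $\{0,1\}$, and let $\mathcal A$ consist of the symmetric $q\times q$ matrices with eigenvalues in $S$. The first choice gives the symmetric affine shrinkage estimators of Beran (2008a), which modify the Efron and Morris (1972) estimator. The second gives his projection, or rank reduction, estimators. We treat both at once. For $A=(A_1,\dots,A_s)\in\mathcal A^s$, define

$$\hat M(A)=\sum_{k=1}^sP_kYA_k,\qquad r(A,\tau,W)=\sum_{k=1}^s\operatorname{tr}\left[\tau_kA_k^2+(I-A_k)^2W_k\right]. \tag{2}$$

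Section 2 verifies that $r(A,\tau,W)$ is the risk of $\hat M(A)$. Let $\tilde A$ be a nonrandom minimizer of $r(\cdot,\tau,W)$ over $\mathcal A^s$, and let $\hat A$ be a measurable minimizer of $r(\cdot,\hat\tau,\hat W)$ over the same set.

- The *oracle estimator* is $\tilde M=\hat M(\tilde A)$. Its risk is $R(\tilde M)=r(\tilde A,\tau,W)$.
- The *adaptive estimator* is $\hat M=\hat M(\hat A)$. Its *estimated risk* is $\hat R=r(\hat A,\hat\tau,\hat W)$.

*The adaptation theorem.* The main result of Beran (2008a, Theorem 4) concerns normal errors and fixed $q$ and $s$. It says that $L(\hat M)$, $L(\tilde M)$ and $\hat R$ all approach $R(\tilde M)$ in $L_1$, uniformly over $p^{-1}|M|^2\le c$, if $\hat\sigma^2$ is $L_1$-consistent uniformly over that set.

Beran's proof first reduces each block to Gaussian canonical form and proves a contraction inequality for the matrix positive part. It then establishes two uniform laws over $\mathcal A^s$, one for loss and one for estimated risk. Finally it compares the two minimizers. This strategy also appears in Beran and Dümbgen (1998). The formulae for the estimators come from matrix differentiation and the Eckart–Young theorem.

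Section 3 takes a direct route. Each of the four quantities in the theorem is a sum of $sq$ scalars, one for each block and eigenvector. We show that corresponding scalars are close. No uniform law and no comparison of minimizers is needed, and the only matrix results used are the spectral theorem and the max–min formula for eigenvalues. Section 4, which is not needed for Beran's theorem, removes the bound on the signal.

Several ingredients have earlier sources. The matrices $F_k$ and $G_k$ below, and their control through second moments, are taken from Beran (2008a). Beran (1999) described affine shrinkage as componentwise James–Stein shrinkage in coordinates chosen by the data. In a single direction, the argument is the approximate right triangle of Stein (1956), discussed by Brown and Zhao (2012). The eigenvalue comparison is that of Weyl (1912), and the averaging in Lemma 1 is a device of Hoffman and Wielandt (1953).

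Two related results should be noted. Matsuda (2022, Theorem 3.1) has a short proof of an oracle inequality, valid for every $M$, for the unmodified Efron–Morris estimator with normal errors and known variance. That inequality bounds the risk with a remainder of smaller order than ours, but it does not concern realized loss, estimated risk or rank reduction. Beran (2008a, Sect. 4) reports that Beran (2008b) dispenses with normality when $s=1$ and $P_1=I$, by an empirical process method that does not extend to $s>1$. Here normality is avoided by computing second moments in the original coordinates. That calculation could also be inserted into Beran's proof.

## 2 Oracle and adaptive estimators

This section writes the losses, the oracle risk and the estimated risk as sums of scalars.

### 2.1 Shrinkage in one direction

For $a\in[0,1]$ and $t,x\ge0$, let

$$f(a,t,x)=a^2t+(1-a)^2x,\qquad \varphi(t,x)=\min_{a\in S}f(a,t,x).$$

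Fix a block $k$. For a unit vector $v\in\mathbb R^q$, define the signal, the estimated signal and the loss in direction $v$ by

$$w_k(v)=|M_kv|^2,\qquad \hat w_k(v)=(|Y_kv|^2-\hat\tau_k)_+,\qquad \ell_k(a,v)=|aY_kv-M_kv|^2 .$$

The matrices $F_k=E_k'M_k$ and $G_k=E_k'E_k-\tau_kI$ have mean zero. Expanding squares gives

$$|Y_kv|^2-\tau_k=w_k(v)+v'G_kv+2v'F_kv, \tag{3}$$

$$\ell_k(a,v)=f(a,\tau_k,w_k(v))+a^2v'G_kv-2a(1-a)v'F_kv. \tag{4}$$

These identities hold for all $a$ and $v$, including those that depend on the data.

If $A_k=\sum_ja_{kj}u_{kj}u_{kj}'$ is a spectral representation, then orthogonality of the blocks and of the eigenvectors gives

$$L(\hat M(A))=\sum_{k,j}\ell_k(a_{kj},u_{kj}),\qquad r(A,\tau,W)=\sum_{k,j}f(a_{kj},\tau_k,w_k(u_{kj})). \tag{5}$$

For nonrandom $A$, taking expectations in (4) shows that $r(A,\tau,W)$ is the risk of $\hat M(A)$.

### 2.2 The minimizers

**Lemma 1** *Let $t\ge0$, and let $V$ be positive semidefinite with spectral representation $\sum_jx_jv_jv_j'$. Then*

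$$\min_{C\in\mathcal A}\operatorname{tr}[tC^2+(I-C)^2V]=\sum_j\varphi(t,x_j).$$

*The minimum is attained by $C=\sum_ja_jv_jv_j'$, where $a_j$ minimizes $f(\cdot,t,x_j)$ over $S$. Every minimizer has this form for some choice of the eigenvectors $v_j$.*

*Proof* If $C$ has spectral representation $\sum_ib_iu_iu_i'$, the trace equals

$$\sum_{i,j}(u_i'v_j)^2f(b_i,t,x_j)\ \ge\ \sum_j\varphi(t,x_j),$$

and the stated matrix gives equality.

It remains to deal with ties. When $x_j\ne t$, the minimizer $a_j$ is unique. Equality then forces $b_i=a_j$ whenever $u_i'v_j\neq0$, so $Cv_j=a_jv_j$. The other $v_j$ span an eigenspace of $V$, which is invariant under the symmetric matrix $C$. Choose them to diagonalize $C$ there. Equality then forces the corresponding eigenvalues of $C$ to minimize $f(\cdot,t,t)$. □

Apply Lemma 1 to $(\tau_k,W_k)$ and to $(\hat\tau_k,\hat W_k)$. Denote the resulting eigenvalues, eigenvectors and shrinkage factors by $(w_{kj},v_{kj},\tilde a_{kj})$ and $(\hat w_{kj},\hat v_{kj},\hat a_{kj})$, with the eigenvalues in decreasing order. Together with (5), the lemma yields

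$$\begin{aligned}
L(\tilde M)&=\sum_{k,j}\ell_k(\tilde a_{kj},v_{kj}), &\qquad R(\tilde M)&=\sum_{k,j}\varphi(\tau_k,w_{kj}),\\
L(\hat M)&=\sum_{k,j}\ell_k(\hat a_{kj},\hat v_{kj}), &\qquad \hat R&=\sum_{k,j}\varphi(\hat\tau_k,\hat w_{kj}).
\end{aligned} \tag{6}$$

By the definitions of $W_k$ and $\hat W_k$,

$$w_k(v_{kj})=w_{kj},\qquad \hat w_k(\hat v_{kj})=\hat w_{kj}. \tag{7}$$

For $S=[0,1]$, a minimizing factor is $x/(t+x)$ and $\varphi(t,x)=tx/(t+x)$, with $0/0=0$. For $S=\{0,1\}$, a minimizing factor is the indicator of $x>t$ and $\varphi(t,x)=\min\{t,x\}$. These are the formulae in Theorems 1 and 2 of Beran (2008a).

## 3 Asymptotic theory

This section proves the adaptation theorem with an explicit bound. For normal errors and fixed $s$, the three limits below are Theorem 4 of Beran (2008a).

### 3.1 The adaptation theorem

**Theorem 1** *Assume model (1), let $S$ be $[0,1]$ or $\{0,1\}$, and let $T$ be any of $L(\hat M)$, $L(\tilde M)$ and $\hat R$. If $p^{-1}|M|^2\le c$, then*

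$$\mathbb E|T-R(\tilde M)|\le3q\left\{\mathbb E|\hat\sigma^2-\sigma^2|+\sqrt{s/p}\,\left(q\sigma^2\sqrt\kappa+2\sigma\sqrt{qc}\right)\right\}. \tag{8}$$

*In particular, let $p\to\infty$ with $q$ and $c$ fixed and $s=o(p)$. If $\mathbb E|\hat\sigma^2-\sigma^2|\to0$ uniformly over $p^{-1}|M|^2\le c$, then, uniformly over the same set,*

$$\mathbb E|T-R(\tilde M)|\to0,\qquad \mathbb E|L(\hat M)-L(\tilde M)|\to0,\qquad |R(\hat M)-R(\tilde M)|\to0. \tag{9}$$

*Proof* Let

$$\delta_k=|\hat\tau_k-\tau_k|+|G_k|+2|F_k|.$$

Fix $k$, drop it from the notation, and write $x\approx y$ to mean $|x-y|\le\delta$. By (3), (4) and $w(v)\ge0$, every unit vector $v$ and every $a\in[0,1]$ satisfy

$$\hat\tau\approx\tau,\qquad \hat w(v)\approx w(v),\qquad \ell(a,v)\approx f(a,\tau,w(v)). \tag{10}$$

Since $a^2+(1-a)^2\le1$,

$$\hat x\approx x\quad\text{implies}\quad f(a,\hat\tau,\hat x)\approx f(a,\tau,x)\ \text{ for all }a,\quad\text{and hence}\quad\varphi(\hat\tau,\hat x)\approx\varphi(\tau,x). \tag{11}$$

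The max–min formula for eigenvalues reads

$$w_j=\max_{\dim U=j}\ \min_{v\in U,\,|v|=1}w(v).$$

The same formula gives $\hat w_j$ in terms of $\hat w(v)$, because $x\mapsto(x-\hat\tau)_+$ is nondecreasing. Thus (10) implies $\hat w_j\approx w_j$. For each $j$ we obtain the chain

$$\ell(\tilde a_j,v_j)\ \approx\ \varphi(\tau,w_j)\ \approx\ \varphi(\hat\tau,\hat w_j)\ \approx\ f(\hat a_j,\tau,w(\hat v_j))\ \approx\ \ell(\hat a_j,\hat v_j). \tag{12}$$

Indeed, by (7), the second and third terms equal $f(\tilde a_j,\tau,w(v_j))$ and $f(\hat a_j,\hat\tau,\hat w(\hat v_j))$. The two outer links are therefore instances of (10), and the two inner links are instances of (11).

Sum (12) over $j$ and $k$. By (6), the first, second, third and fifth terms sum to $L(\tilde M)$, $R(\tilde M)$, $\hat R$ and $L(\hat M)$. Each is at most three links from the second, so

$$|T-R(\tilde M)|\le3q\sum_k\delta_k. \tag{13}$$

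It remains to take expectations. Let $e_i$ and $m_i$ denote the columns of $E$ and $M$. Entry $(i,j)$ of $pF_k$ is $e_i'P_km_j$, which has variance $\sigma^2|P_km_j|^2$. Entry $(i,j)$ of $pG_k$ is $e_i'P_ke_j$ minus its mean. Its variance is $\sigma^4|P_k|^2$ when $i\ne j$, and

$$\operatorname{Var}(e^2)\sum_g(P_k)_{gg}^2+2\sigma^4\sum_{g\ne h}(P_k)_{gh}^2$$

when $i=j$. Both are at most $\kappa\sigma^4|P_k|^2=\kappa\sigma^2p\tau_k$. Hence

$$\mathbb E|F_k|^2=q\sigma^2|M_k|^2/p,\qquad \mathbb E|G_k|^2\le\kappa q^2\sigma^2\tau_k/p. \tag{14}$$

Since $\sum_k|M_k|^2\le c$ and $\sum_k\tau_k=\sigma^2$, the Cauchy–Schwarz inequality bounds $\mathbb E\sum_k\delta_k$ by the expression in braces in (8). This proves (8) and the first limit in (9). The second follows by the triangle inequality, and it implies the third. □

### 3.2 Remarks on the theorem and its proof

*Remark 1* The proof never compares $\hat v_{kj}$ with $v_{kj}$, or $\hat a_{kj}$ with $\tilde a_{kj}$. These need not be close: eigenvalues may be repeated, and the projection rule is discontinuous. The oracle and adaptive halves of (12) meet only through the minimum value $\varphi$, which is Lipschitz for both choices of $S$.

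*Remark 2* The uniform laws in Theorem 3 of Beran (2008a) were not used, but they follow from the same identities. By (5) and (10),

$$\sup_{A\in\mathcal A^s}|L(\hat M(A))-r(A,\tau,W)|\le q\sum_k\delta_k .$$

By (3), $Y_k'Y_k-\hat\tau_kI$ is within $\delta_k$ of $W_k$ in operator norm. Its eigenvalues are thus at least $-\delta_k$, so it is also within $\delta_k$ of $\hat W_k$. Consequently $|u'\hat W_ku-w_k(u)|\le2\delta_k$ for unit vectors $u$. Evaluating the traces in (2) in an eigenbasis of $A_k$ gives

$$\sup_{A\in\mathcal A^s}|r(A,\hat\tau,\hat W)-r(A,\tau,W)|\le2q\sum_k\delta_k .$$

Under the conditions for (9), both right sides tend to zero in $L_1$, uniformly over $p^{-1}|M|^2\le c$.

*Remark 3* The condition $s=o(p)$ cannot be weakened for general projections. Take normal errors, $M=0$ and $\hat\sigma^2=\sigma^2$, and let $P_1,\dots,P_{s-1}$ have rank one. The oracle risk is zero. For $k<s$, the variable $Z_k=p|Y_k|^2/\sigma^2$ has the $\chi^2_q$ distribution. When $Z_k>2$, both adaptive rules have $\hat a_{k1}>1/2$, so block $k$ contributes at least $\sigma^2/(2p)$ to the loss. Therefore

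$$R(\hat M)\ge\frac{(s-1)\sigma^2}{2p}\Pr(\chi_q^2>2).$$

## 4 Unbounded signals

This section removes the constant $c$ from Theorem 1. That constant enters through $F_k$, which grows with the square root of the signal. We therefore read the chain (12) on a square root scale.

**Theorem 2** *Assume model (1), let $S$ and $T$ be as in Theorem 1, and define $\beta\ge0$ by*

$$\beta^2=3\,\mathbb E|\hat\sigma^2-\sigma^2|+3(\kappa+4)\sigma^2q^2s/p .$$

*For every $M$ in the model,*

$$\mathbb E|T-R(\tilde M)|\le9q(\sigma\beta+\beta^2). \tag{15}$$

*Hence, for fixed $q$ and $s=o(p)$, the limits (9) hold uniformly over any sequence of sets of means on which $\mathbb E|\hat\sigma^2-\sigma^2|\to0$ uniformly.*

*Proof* Let $\Pi_k$ be the orthogonal projection onto the range of $M_k$, and let $N_k=|\Pi_kE_k|$. The rank of $\Pi_k$ is at most $q$. Thus, for unit vectors $v$,

$$|v'F_kv|\le N_k\sqrt{w_k(v)},\qquad \mathbb EN_k^2\le q^2\sigma^2/p. \tag{16}$$

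Put $\eta_k=|\hat\tau_k-\tau_k|^{1/2}+\tau_k^{-1/2}|G_k|+2N_k$. Drop $k$ again, and define a metric on $[0,\infty)$ by $d(x,y)=|\sqrt{\tau+x}-\sqrt{\tau+y}|$. It satisfies

$$d(x,y)\le|x-y|^{1/2},\qquad d(x,y)\le|x-y|/\sqrt{\tau+y}. \tag{17}$$

Now let $x\approx y$ mean $d(x,y)\le\eta$. We verify (10) and (11) for this relation.

Set $z(v)=(|Y_kv|^2-\tau)_+$, and abbreviate $f(a,\tau,w(v))$ to $f$. From (3), (4), (16) and $(1-a)^2w(v)\le f$,

$$|\hat w(v)-z(v)|\le|\hat\tau-\tau|,\qquad |z(v)-w(v)|\le|G|+2N\sqrt{w(v)},\qquad |\ell(a,v)-f|\le|G|+2N\sqrt f .$$

These bounds and (17) give (10). Next,

$$\tau+f(a,t,x)=a^2(\tau+t)+(1-a)^2(\tau+x)+2a(1-a)\tau .$$

Regard the right side as a squared Euclidean length in $\mathbb R^3$. The triangle inequality gives

$$d\big(f(a,\hat\tau,\hat x),f(a,\tau,x)\big)^2\le a^2d(\hat\tau,\tau)^2+(1-a)^2d(\hat x,x)^2 .$$

This is the first assertion of (11). The second assertion and the relation $\hat w_j\approx w_j$ follow as before, because the increasing map $x\mapsto\sqrt{\tau+x}$ commutes with maxima and minima. Thus (12) holds in the new sense.

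Every term $x$ of (12) is within $d$-distance $3\eta$ of $\varphi(\tau,w_j)$, and $\varphi(\tau,w_j)\le f(1,\tau,w_j)=\tau$. Therefore

$$|x-\varphi(\tau,w_j)|\le3\eta\left(2\sqrt{2\tau}+3\eta\right).$$

Let $H=(\sum_k\eta_k^2)^{1/2}$. Summing over $j$ and $k$ and applying the Cauchy–Schwarz inequality,

$$|T-R(\tilde M)|\le q\left(6\sqrt2\,\sigma H+9H^2\right).$$

By (14) and (16), $\mathbb EH^2\le\beta^2$. This proves (15), and the limits follow as in Theorem 1. □

For example, let $P=\sum_kP_k$ and take the residual estimator $\hat\sigma^2=|(I-P)Y|^2/[q(n-p)]$. It is unbiased, and its distribution does not depend on $M$. The calculation preceding (14), applied to $I-P$, bounds its variance by $\kappa\sigma^4/[q(n-p)]$. With this estimator, the limits (9) hold uniformly over the whole linear model when $q$ is fixed, $s=o(p)$, and both $p$ and $n-p$ tend to infinity.
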